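\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}

\title[Noether's theorem for nonsmooth Herglotz extremals]{Noether's theorem for nonsmooth extremals of higher-order Herglotz problems and the fibres of the Legendre map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study Noether's conservation laws for Herglotz problems of order $n$ in $\R^m$, along weak solutions of the Euler--Lagrange equation with bounded $n$th derivative. The Lagrangian and the symmetry generators are of class $C^1$, and the Lagrangian is of class $C^m$ in the highest derivative. We prove that a Noether quantity is constant whenever it is continuous, and that for $m\ge2$ this fails with $C^{m-1}$ in place of $C^m$. If the Legendre map has connected fibres, then all Noether laws hold along all extremals. Suppose also that the Hessian in the highest derivative is continuous, that the fibres have bounded components, and that the generators do not involve the highest derivative. Then the law holds along all local extremals if and only if the fibres are connected wherever the time generator is nonzero.
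\end{abstract}

\maketitle

\section{Introduction}

In the variational principle of Herglotz \cite{Herglotz}, the action is the final value of the solution of a differential equation. Its version of order $n$, introduced by Santos, Martins and Torres \cite{SMT14}, is
\begin{equation}
\label{Hn}
\tag{$H_n$}
\begin{gathered}
z(b)\longrightarrow\text{extr},\\
\dot z(t)=L(t,x(t),\dot x(t),\ldots,x^{(n)}(t),z(t)),\quad t\in[a,b],\qquad z(a)=\gamma.
\end{gathered}
\end{equation}
Here $x$ takes values in $\R^m$ and, throughout the paper, $L$ is of class $C^1$. When $L$ does not involve $z$, this is the usual problem of the calculus of variations. The extremals of \eqref{Hn} solve the generalized Euler--Lagrange equation
\begin{equation}
\label{EL}
\sum_{j=0}^n(-1)^j\frac{d^j}{dt^j}\left(\psi_z\frac{\partial L}{\partial x^{(j)}}\right)=0,
\qquad \dot\psi_z=-\psi_z\frac{\partial L}{\partial z},\quad \psi_z>0.
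\end{equation}

Noether's theorem \cite{Noether} was carried over to first-order Herglotz problems by Georgieva and Guenther \cite{GG}, and to \eqref{Hn} by Santos, Martins and Torres \cite{SMT15}. Let $\psi_1,\ldots,\psi_n$ be the multipliers of an extremal and $T,X_i,Z$ the generators of a symmetry. The main theorem of \cite{SMT15} asserts that
\begin{equation}
\label{N}
N=\sum_{i=1}^n\psi_i\cdot X_{i-1}+\psi_zZ-HT,
\quad\text{where}\quad
H=\sum_{i=1}^n\psi_i\cdot x^{(i)}+\psi_zL,
\end{equation}
is constant along every extremal with piecewise continuous $x^{(n)}$. Its proof depends on the DuBois--Reymond condition
\begin{equation}
\label{DBR}
\frac{dH}{dt}=\psi_z\frac{\partial L}{\partial t}.
\end{equation}
This condition holds along extremizers, by the maximum principle \cite{Pontryagin}, and along extremals with absolutely continuous $x^{(n)}$, by the chain rule. It is not, however, a consequence of \eqref{EL}. Torres \cite{Torres} observed that $H$ can jump at a corner, and for $m\ge2$ the law can fail even without corners (Example~\ref{ex1}). For general extremals, the statement of \cite{SMT15} therefore needs a further hypothesis.

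Later work treats time delays and gauge symmetries by the same optimal control method \cite{SMT18}, smooth higher-order systems by geometric methods \cite{deLeon,GTF}, and condition \eqref{DBR} for minimizers of strictly convex first-order problems \cite{Cannarsa}. For nonsmooth extremals that need not be extremizers, the closest result we know is that of Torres \cite{Torres}. It gives Noether's theorem for classical first-order problems along those Lipschitz extremals for which \eqref{DBR} is assumed.

Here we assume neither \eqref{DBR} nor optimality, and we allow $x^{(n)}$ to be any bounded measurable function. For $L$ of class $C^m$ in $x^{(n)}$, which is no restriction when $m=1$, and for generators of class $C^1$, we prove the following.
\begin{enumerate}
\item[(i)] Along a given extremal, $N$ is constant if and only if it is continuous. For $m\ge2$, the class $C^m$ cannot be replaced by $C^{m-1}$.
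\item[(ii)] If the Legendre map $x^{(n)}\mapsto\partial L/\partial x^{(n)}$ has connected fibres, then $N$ is constant along every extremal.
\item[(iii)] Suppose in addition that the Hessian of $L$ in $x^{(n)}$ is continuous, that the fibres have bounded components, and that the generators do not depend on $x^{(n)}$. Then $N$ is constant along every extremal, on every subinterval, if and only if the fibres are connected wherever $T\ne0$.
\end{enumerate}

The proofs of (i) and (ii) rest on a lemma of Morse--Sard type \cite{Morse} for moving functions. The function $N$ is only $C^1$, so the Morse--Sard theorem does not apply to it. We use instead that its gradient in $x^{(n)}$ is dominated by that of $H$. The approach through Taylor polynomials and semialgebraic sets is Yomdin's \cite{Yomdin}, and the use of Hausdorff measure in place of dimension follows Norton \cite{Norton86}. We also use first passage times, as in the classical monotonicity theorems \cite{Saks}. Related chain rules are known for definable functions \cite{BP}, and the case $m=1$ of (i) is akin to a result of Choquet on graphs of continuous functions \cite{Choquet}. The proof of (iii) combines degree theory with the ruling argument of Chern--Lashof \cite{CL} and Hartman--Nirenberg \cite{HN}.

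Section~\ref{sec:prelim} collects the results we quote. In Section~\ref{sec:main} we prove a chain rule along extremals (Proposition~\ref{chain}), the DuBois--Reymond condition (Theorem~\ref{thmDBR}) and Noether's theorem (Theorem~\ref{thmN}), and we test the hypotheses on examples. Section~\ref{sec:conc} concludes.

\section{Preliminaries}
\label{sec:prelim}

A set is semialgebraic if it is a finite union of sets defined by finitely many polynomial equations and inequalities. Such a set has finitely many connected components. We need three further facts.

\begin{theorem}[Semialgebraic triviality \cite{Hardt}]
\label{hardt}
Let $\Sigma\subset\R^d\times\R^m$ be semialgebraic and let $\pi:\Sigma\to\R^d$ be the projection. Then $\pi(\Sigma)$ is a finite union of semialgebraic sets $A$, for each of which there are a semialgebraic set $F$ and a homeomorphism $\Theta:A\times F\to\pi^{-1}(A)$ with $\pi(\Theta(P,w))=P$.
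\end{theorem}

\begin{theorem}[Quasi-convex decomposition \cite{Kurdyka,KP}]
\label{kurdyka}
Every semialgebraic set is a finite union of sets $A$ such that, for some constant $C$, any two points $P,P'\in A$ are joined in $A$ by a path of length at most $C|P-P'|$.
\end{theorem}

\begin{theorem}[Bounded geodesic diameter {\cite[Chapter~4]{YC}}]
\label{yomdin}
For all $m$ and $d$ there is a constant $C$ with the following property. If $P$ is a polynomial of degree at most $d$ on $\R^m$, then any two points of a connected component of $\{w:|w|\le1,\ P(w)\le0\}$ are joined in that component by a path of length at most $C$.
\end{theorem}

The next result is used only in the examples.

\begin{theorem}[Whitney's critical arcs \cite{Whitney,Norton89}]
\label{whitney}
For every $m\ge2$ there are $W\in C^{m-1}(\R^m)$ and a continuous curve $c:[0,1]\to\R^m$ such that $\nabla W(c(t))=0$ for all $t$ and $W\circ c$ is not constant. For $m=2$ one can arrange that $W(c(t))=t$.
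\end{theorem}

For the last assertion, take the natural parametrization of the von Koch curve, which satisfies $|t-s|\le C|c(t)-c(s)|^{\log4/\log3}$, and apply Whitney's extension theorem.

We write $\mathcal H^k$ for the $k$-dimensional Hausdorff measure. It is finite on bounded subsets of $\R^k$ and on the range of a H\"older curve of exponent $1/k$ defined on a compact interval. For $k=1$ it is also finite on the range of an absolutely continuous curve.

\section{Main results}
\label{sec:main}

We first write \eqref{Hn} in control form, as in \cite{SMT15}. The variable $x_i$ stands for $x^{(i)}$, and
$$
q=(t,x_0,\ldots,x_{n-1},z),\qquad u=x_n,\qquad y=(q,\psi_1,\ldots,\psi_n,\psi_z).
$$
Thus $L=L(q,u)$, and the Hamiltonian is $H(y,u)=\sum_{i=1}^n\psi_i\cdot x_i+\psi_zL$. Partial derivatives are written $L_u$, $H_y$, and so on. We say that $L$ is \emph{$C^k$ in $u$}, for an integer $k\ge1$, if $L(q,\cdot)\in C^k(\R^m)$ for every $q$. Let $V(y,u)$ be the right-hand side of the system
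\begin{equation}
\label{system}
\begin{gathered}
\dot t=1,\qquad \dot x_{i-1}=x_i,\qquad \dot z=L,\\
\dot\psi_i=-\psi_{i-1}-\psi_zL_{x_{i-1}},\qquad \dot\psi_z=-\psi_zL_z,
\end{gathered}
\end{equation}
where $i=1,\ldots,n$ and $\psi_0=0$.

\begin{definition}[Extremal to problem \eqref{Hn}]
\label{defext}
An extremal on a compact interval $I\subset[a,b]$ of positive length is a pair $(y(\cdot),u(\cdot))$ such that $y$ is Lipschitz with first component $t$, $u$ is measurable and essentially bounded, $\psi_z>0$, and
$$
\dot y=V(y,u),\qquad H_u(y,u)=\psi_n+\psi_zL_u=0\qquad\text{a.e. on }I.
$$
\end{definition}

Eliminating $\psi_1,\ldots,\psi_n$ shows that this is equation \eqref{EL}, in the sense of distributions, for $x\in W^{n,\infty}(I;\R^m)$. We impose no initial or transversality conditions, and ``every extremal'' refers to all intervals $I$. A function of $t$ is called continuous, Lipschitz or constant along an extremal if it agrees a.e.\ with such a function. Condition \eqref{DBR} means that $H$ is Lipschitz along the extremal and has the stated derivative a.e.

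\begin{remark}
\label{rep}
Let $K$ be compact, and let $I_0\subset I$ be a set of full measure on which $u\in K$ and $H_u=0$. For $t\notin I_0$ we can redefine $u(t)$ as a limit of values $u(t_j)$ with $t_j\in I_0$ and $t_j\to t$. Then $u\in K$ and $H_u=0$ on all of $I$. If $G$ and $h$ are continuous and $G(y(t),u(t))=h(t)$ on $I_0$, this equality also extends to $I$.
\end{remark}

\begin{definition}[Legendre fibres]
The Legendre fibres at $q$ are the nonempty sets of the form $\{u\in\R^m:L_u(q,u)=p\}$, with $p\in\R^m$.
\end{definition}

\begin{definition}[Subordinate function]
A $C^1$ function $G(y,u)$ is subordinate to $H$ if on every compact set there is a constant $R>0$ such that $|G_u|\le R|H_u|$.
\end{definition}

Our first aim is a chain rule for subordinate functions. Let $B$ be the closed unit ball of $\R^m$, and let $\mathcal P$ be the space of polynomials of degree at most $k$, with the norm $\|P\|=\max_B|P|$.

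\begin{lemma}[Critical points of nearby polynomials]
\label{poly}
There are $C\ge1$ and a finite cover $\Sigma_1,\ldots,\Sigma_M$ of
$$
\Sigma=\{(P,v)\in\mathcal P\times B:\nabla P(v)=0\},
$$
depending only on $m$ and $k$, with the following property. If $(P,v)$ and $(P',v')$ lie in the same $\Sigma_j$, then $v$ and $v'$ are joined in $B$ by a path of length at most $C$ on which $|\nabla P|\le C\|P-P'\|$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{hardt} to $\Sigma$, and split each of the resulting subsets of $\mathcal P$ by Theorem~\ref{kurdyka}. Let the $\Sigma_j$ be the sets $\Theta(A\times F')$, where $A$ is one of the pieces and $F'$ is a component of the corresponding set $F$.

Let $(P,v),(P',v')\in\Theta(A\times F')$. Join $P$ to $P'$ in $A$ by a path $\Gamma$ of length at most $C_1\|P-P'\|$. The projection of $\Theta(\Gamma\times F')$ to $B$ is connected and contains $v$ and $v'$. Each of its points $w$ is critical for some $Q\in\Gamma$. Since $\mathcal P$ has finite dimension,
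$$
|\nabla P(w)|=|\nabla(P-Q)(w)|\le C_2\|P-Q\|\le C_1C_2\|P-P'\|=:\delta.
$$
Hence $v$ and $v'$ lie in one component of $\{w\in B:|\nabla P(w)|^2\le\delta^2\}$, and Theorem~\ref{yomdin} provides the path.
\end{proof}

\begin{lemma}[Morse--Sard lemma for moving functions]
\label{sard}
There is $\theta=\theta(m,k)>0$ with the following property. Let $\Omega\subset\R^m$ be open, let $K\subset\Omega$ satisfy $\mathcal H^k(K)<\infty$, and let $\Lambda\subset\R$. Suppose that for each $\lambda\in\Lambda$ we are given $f_\lambda\in C^k(\Omega)$, $g_\lambda\in C^1(\Omega)$ and $v_\lambda\in K$ with
$$
\nabla f_\lambda(v_\lambda)=0,\qquad g_\lambda(v_\lambda)=\lambda,\qquad |\nabla g_\lambda|\le|\nabla f_\lambda|\ \text{ on }\Omega,
$$
and that, for all $\lambda,\mu\in\Lambda$,
\begin{equation}
\label{slow}
|f_\lambda-f_\mu|\le\theta|\lambda-\mu|,\qquad |g_\lambda-g_\mu|\le\theta|\lambda-\mu|\qquad\text{on }\Omega.
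\end{equation}
Then $\Lambda$ has Lebesgue measure zero.
\end{lemma}

\begin{proof}
Take $C$ and $M$ from Lemma~\ref{poly} and put $\theta=1/(4C^2)$. Let $P_\lambda$ be the Taylor polynomial of order $k$ of $f_\lambda$ at $v_\lambda$. Fix $\varepsilon>0$. Let $\Lambda_j$ be the set of $\lambda\in\Lambda$ such that every $w$ with $|w-v_\lambda|\le1/j$ lies in $\Omega$ and satisfies
$$
|(f_\lambda-P_\lambda)(w)|\le\varepsilon|w-v_\lambda|^k,\qquad
|\nabla(f_\lambda-P_\lambda)(w)|\le\varepsilon|w-v_\lambda|^{k-1}.
$$
The sets $\Lambda_j$ increase to $\Lambda$.

Let $B_r$ be a closed ball with centre $w_0$ and radius $r\le1/(2j)$, and put $e=\varepsilon(2r)^k$. To each $\lambda\in\Lambda_j$ with $v_\lambda\in B_r$ associate the pair
$$
\bigl(P_\lambda(w_0+r\,\cdot),\,(v_\lambda-w_0)/r\bigr)\in\Sigma.
$$
Suppose that the pairs of $\lambda$ and $\mu$ lie in the same member of the cover. On $B_r$ we have $|P_\lambda-P_\mu|\le\theta|\lambda-\mu|+2e$. So $v_\lambda$ and $v_\mu$ are joined in $B_r$ by a path of length at most $Cr$ on which
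$$
|\nabla g_\lambda|\le|\nabla f_\lambda|\le|\nabla P_\lambda|+\frac er\le\frac Cr\bigl(\theta|\lambda-\mu|+3e\bigr).
$$
Therefore
\begin{align*}
|\lambda-\mu|&\le|g_\lambda(v_\lambda)-g_\lambda(v_\mu)|+|g_\lambda(v_\mu)-g_\mu(v_\mu)|\\
&\le(C^2+1)\theta|\lambda-\mu|+3C^2e\le\tfrac12|\lambda-\mu|+3C^2e.
\end{align*}
It follows that $\{\lambda\in\Lambda_j:v_\lambda\in B_r\}$ is a union of $M$ sets of diameter at most $6C^2\varepsilon(2r)^k$.

Since $\mathcal H^k(K)<\infty$, there is a constant $C_K$, independent of $j$ and $\varepsilon$, such that $K$ is covered by countably many balls of radii $r_i\le1/(2j)$ with $\sum(2r_i)^k\le C_K$. Hence $\Lambda_j$ has outer measure at most $6MC^2C_K\varepsilon$. Lebesgue outer measure is continuous along increasing unions, so the same bound holds for $\Lambda$. Let $\varepsilon\to0$.
\end{proof}

\begin{proposition}[Chain rule along extremals]
\label{chain}
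Let $L$ be $C^k$ in $u$ and let $G$ be subordinate to $H$. Consider an extremal with $u(t)\in K$ a.e., where $K$ is compact and $\mathcal H^k(K)<\infty$. If $G$ is continuous along the extremal, then it is Lipschitz along it, with derivative $G_y\cdot V$ a.e.
\end{proposition}

\begin{proof}
By Remark~\ref{rep}, we may assume that $u\in K$ and $H_u=0$ everywhere, and that $t\mapsto G(y(t),u(t))$ is continuous. Let $\Phi$ be a primitive of the bounded function $G_y(y,u)\cdot V(y,u)$, and set
$$
g(t,w)=G(y(t),w)-\Phi(t),\qquad h(t)=g(t,u(t)).
$$
We must show that $h$ is constant. Suppose it is not. Replacing $G$ by $-G$ if necessary, we have $h(\beta)>h(\alpha)$ for some $\alpha<\beta$. From now on, all times lie in $[\alpha,\beta]$.

Let $K_1$ be the closed $1$-neighbourhood of $K$. Choose $R>0$ such that $|G_u|\le R|H_u|$ on $y(I)\times K_1$, and $\ell>0$ such that $g(\cdot,w)$ is $\ell$-Lipschitz for all $w\in K_1$. Outside a null set of times, $y$ and $\Phi$ are differentiable and $\dot\Phi=G_y(y,u)\cdot\dot y$. Let $O$ be an open set containing that null set, let $\eta>0$, and put
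$$
\sigma(t)=\eta(t-\alpha)+\frac{\ell}{\theta}\,\bigl|O\cap[\alpha,t]\bigr|.
$$
We take $\eta$ and the measure of $O$ so small that $\sigma(\beta)<h(\beta)-h(\alpha)$.

The function $\varphi=h-\sigma$ is continuous and $\varphi(\alpha)<\varphi(\beta)$. For each level strictly between these two values, take the first time at which $\varphi$ reaches it, and let $S$ be the set of these times. Then $\varphi$ is strictly increasing on $S$, and $\varphi(S)$ is a nonempty open interval. Since $h=\varphi+\sigma$ and both summands increase on $S$,
\begin{equation}
\label{incr}
|h(t)-h(s)|=|\varphi(t)-\varphi(s)|+|\sigma(t)-\sigma(s)|,\qquad s,t\in S.
\end{equation}
Thus $h$ is injective on $S$, and $\varphi(S)$ is a Lipschitz image of $h(S)$. We reach a contradiction by showing that $h(S)$ is null.

For each $s\in S$ there is an integer $j\ge1$ such that
\begin{equation}
\label{local}
|g(t,w)-g(s,w)|\le\theta|\sigma(t)-\sigma(s)|
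\quad\text{if }|t-s|\le\tfrac1j\text{ and }|w-u(s)|\le\tfrac1j.
\end{equation}
Indeed, if $s\in O$, the right-hand side is at least $\ell|t-s|$ for $t$ near $s$. If $s\notin O$, the right-hand side is at least $\theta\eta|t-s|$, while the continuity of $G_y$ gives
$$
\frac{g(t,w)-g(s,w)}{t-s}\longrightarrow G_y(y(s),u(s))\cdot\dot y(s)-\dot\Phi(s)=0
$$
as $(t,w)\to(s,u(s))$.

Let $S_j$ be the set of $s\in S$ that satisfy \eqref{local} for a given $j$. Cover $K$ by finitely many open balls $\Omega$, with centres $w_0\in K$ and diameters at most $1/j$. Since $H_y$ is uniformly continuous on $y(I)\times K_1$, we can take them so small that
\begin{equation}
\label{osc}
R\,\bigl|\bigl(H_y(y(t),w)-H_y(y(t),w_0)\bigr)\cdot\dot y(t)\bigr|\le\theta\eta
\quad\text{for }w\in\Omega\text{ and a.e. }t.
\end{equation}
Split $S_j$ into finitely many sets $A$ of diameter at most $1/j$, each mapped by $u$ into one of the balls $\Omega$. For $t\in A$ and $\lambda=h(t)$, define on $\Omega$
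$$
f_\lambda=R\bigl(H(y(t),\cdot)-H(y(t),w_0)\bigr),\qquad g_\lambda=g(t,\cdot),\qquad v_\lambda=u(t).
$$
By \eqref{incr}, $\eta|t-s|\le|\sigma(t)-\sigma(s)|\le|h(t)-h(s)|$ for $s,t\in A$. Hence integration of \eqref{osc} gives the first inequality in \eqref{slow}, and \eqref{local} gives the second. The other hypotheses of Lemma~\ref{sard} hold by construction, with $K\cap\Omega$ in place of $K$. So $h(A)$ is null. Countably many sets $A$ cover $S$, and therefore $h(S)$ is null.
\end{proof}

The next two lemmas relate the continuity required in Proposition~\ref{chain} to the Legendre fibres.

\begin{lemma}[Connected fibres]
\label{conn}
Let $L$ be $C^m$ in $u$ and let $G$ be subordinate to $H$. Suppose that, for every $y$, either the Legendre fibres at $q$ are connected or $G(y,\cdot)$ is constant. Then $G$ is continuous along every extremal.
\end{lemma}

\begin{proof}
Fix $y$ with $\psi_z>0$. The set $E(y)=\{u:H_u(y,u)=0\}$ is empty or is a Legendre fibre at $q$. Let $\Omega$ be an open ball, and choose $R$ with $|G_u(y,\cdot)|\le R|H_u(y,\cdot)|$ on $\Omega$. Apply Lemma~\ref{sard} with $k=m$, $K=\Omega$, $\Lambda=G(y,E(y)\cap\Omega)$ and the constant families $f_\lambda=RH(y,\cdot)$ and $g_\lambda=G(y,\cdot)$. As $\Omega$ is arbitrary, $G(y,E(y))$ is null. By hypothesis this set is also connected, so $G(y,\cdot)$ is constant on $E(y)$.

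Now take an extremal and choose $u$ as in Remark~\ref{rep}. If $t_j\to t$, then the sequence $u(t_j)$ is bounded and all its limit points lie in $E(y(t))$. Hence $G(y(t_j),u(t_j))\to G(y(t),u(t))$.
\end{proof}

For the converse direction we use the following hypothesis.
\begin{enumerate}
\item[(B)] The Hessian $L_{uu}$ exists and is continuous in $(q,u)$, and every connected component of every Legendre fibre is bounded.
\end{enumerate}
The boundedness holds, for instance, if $|L_u(q,u)|\to\infty$ as $|u|\to\infty$, or if the fibres are discrete. The Hessian may be singular or indefinite.

\begin{lemma}[Disconnected fibres]
\label{broken}
Assume {\rm(B)}, and suppose that some Legendre fibre at $q_0$ is disconnected. Then there is an extremal whose control $u$ is continuous except for a jump at one interior time $t_1$, and along which $H$ has different one-sided limits at $t_1$. The point $q(t_1)$ can be taken arbitrarily close to $q_0$.
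\end{lemma}

\begin{proof}
Put $f=L(q_0,\cdot)$, and call a point regular if $D^2f$ is invertible there. Let $\{\nabla f=p_0\}$ be the disconnected fibre. A compact component of a closed subset of $\R^m$ has arbitrarily small open neighbourhoods whose boundaries miss that subset. So there are disjoint bounded open sets $U_1,U_2$, both meeting the fibre, and $\delta>0$ such that $|\nabla f-p_0|\ge\delta$ on their boundaries. Put
$$
W_i=\{u\in U_i:|\nabla f(u)-p_0|<\delta\},\qquad i=1,2.
$$

\emph{Step 1: each $W_i$ contains a regular point.} This is the argument of \cite{CL,HN}. Let $v$ be a point at which the rank of $D^2f$ attains its maximum over $W_i$, and suppose that $E=\ker D^2f(v)\ne\{0\}$. Write $u=(\xi,\zeta)\in E^\perp\times E$. Call $w\in v+E$ good if
$$
w\in W_i,\qquad\nabla f(w)=\nabla f(v),\qquad\ker D^2f(w)=E.
$$
At a good point $w$, the block $f_{\xi\xi}$ is invertible and $f_{\xi\zeta}=0$. Near $w$, solve $f_\xi(\xi,\zeta)=p$ for $\xi=A(p,\zeta)$, and put $\phi(p,\zeta)=f(A,\zeta)-p\cdot A$. (If $E=\R^m$, the variables $\xi$ and $p$ are absent.) Then $\phi_p=-A$ and $\phi_\zeta=f_\zeta$, so $\phi$ is $C^2$. By maximality of the rank,
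$$
\phi_{\zeta\zeta}=f_{\zeta\zeta}-f_{\zeta\xi}f_{\xi\xi}^{-1}f_{\xi\zeta}=0.
$$
Hence $\phi$, $A$ and $A_p=f_{\xi\xi}^{-1}$ are affine in $\zeta$. Moreover, $A_\zeta=-f_{\xi\xi}^{-1}f_{\xi\zeta}$ vanishes at $w$, so $A(f_\xi(w),\cdot)$ is constant. Consequently, on a neighbourhood of $w$ in $v+E$, the gradient $\nabla f$ is constant, $f_{\xi\xi}^{-1}$ is affine, and all points are good.

Follow a half-line in $v+E$ starting at $v$. Since $U_i$ is bounded, it has a first point $w^*$ that is not good. On the segment $[v,w^*)$ the matrix $f_{\xi\xi}^{-1}$ is affine, hence bounded, so $f_{\xi\xi}(w^*)$ is invertible. By continuity, $E\subset\ker D^2f(w^*)$ and $\nabla f(w^*)=\nabla f(v)$. The last equality excludes $w^*\in\partial U_i$. Thus $w^*$ is good, which is a contradiction.

\emph{Step 2: two distinct regular points have the same gradient.} Suppose not. The Brouwer degree $d_i=\deg(\nabla f,U_i,p)$ is constant on the ball $\{|p-p_0|<\delta\}$. By Step~1, $\nabla f(W_i)$ contains a nonempty open subset of this ball. By Sard's theorem for $C^1$ maps of $\R^m$ into itself, it contains a regular value of $\nabla f$. This value has exactly one preimage, so $d_i=\pm1$. But then every regular value in the ball has a preimage in $U_1$ and another in $U_2$, contrary to our supposition.

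\emph{Step 3: construction of the extremal.} By Step~2, $\nabla f$ has two $C^1$ local inverses $v_1(p)\ne v_2(p)$ on a common open set. The functions $f(v_i(p))-p\cdot v_i(p)$ have the distinct gradients $-v_i(p)$, so they differ at some point $p$. Let $y_0$ have components $q_0$, $\psi_z=1$, $\psi_n=-p$ and $\psi_j=0$ for $j<n$. Then $H_u(y_0,v_i(p))=0$ and $H(y_0,v_1(p))\ne H(y_0,v_2(p))$.

The implicit function theorem gives continuous functions $u_1(y)$ and $u_2(y)$ near $y_0$ with
$$
H_u(y,u_i(y))=0,\qquad H(y,u_1(y))\ne H(y,u_2(y)).
$$
Choose $y_1$ near $y_0$ with time component $t_1\in(a,b)$. By Peano's theorem we can solve, for a short time, $\dot y=V(y,u_1(y))$ backwards from $y_1$ and $\dot y=V(y,u_2(y))$ forwards from $y_1$. The two arcs together form the required extremal.
\end{proof}

\begin{theorem}[DuBois--Reymond condition for problem \eqref{Hn}]
\label{thmDBR}
Let $L$ be $C^m$ in $u$. An extremal satisfies \eqref{DBR} if and only if $H$ is continuous along it. If all Legendre fibres are connected, then every extremal satisfies \eqref{DBR}. Under {\rm(B)}, the converse of the last statement also holds.
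\end{theorem}

\begin{proof}
The function $H$ is subordinate to itself. Apart from $\dot t=1$, system \eqref{system} is the Hamiltonian system of $H$ with $u$ as a parameter, so
\begin{equation}
\label{HV}
H_y\cdot V=H_t=\psi_zL_t.
\end{equation}
The first assertion is now Proposition~\ref{chain} with $k=m$ and $K$ a closed ball. The other two follow from Lemmas~\ref{conn} and~\ref{broken}.
\end{proof}

To define invariance, let $x_{n+1}\in\R^m$ be a further independent variable, and put
$$
D=\frac{\partial}{\partial t}+\sum_{i=0}^nx_{i+1}\cdot\frac{\partial}{\partial x_i}+L\frac{\partial}{\partial z}.
$$

\begin{definition}[Symmetry of problem \eqref{Hn}]
\label{defsym}
A symmetry consists of real-valued $C^1$ functions $T,Z$ and $\R^m$-valued $C^1$ functions $X_0,\ldots,X_{n-1}$ of $(q,u)$, called its generators, such that
\begin{gather}
X_i=DX_{i-1}-x_i\,DT,\qquad i=1,\ldots,n,\label{inv1}\\
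DZ-L\,DT=L_tT+\sum_{i=0}^nL_{x_i}\cdot X_i+L_zZ\label{inv2}
\end{gather}
identically in $(q,u,x_{n+1})$. For $i=n$, equation \eqref{inv1} is the definition of $X_n$.
\end{definition}

These are the identities obtained by differentiating the invariance of the equation $\dot z=L$, as formulated in \cite{SMT15}, with respect to the parameter of the transformations. The other invariance condition of \cite{SMT15}, which involves $z(b)$, is not needed. We regard the quantity $N$ in \eqref{N} as a function of $(y,u)$. We can now state our main result.

\begin{theorem}[Noether's theorem for problem \eqref{Hn}]
\label{thmN}
Consider a symmetry in the sense of Definition~\ref{defsym} and its Noether quantity $N$.
\begin{enumerate}
\item[(i)] Let $L$ be $C^m$ in $u$. Along any extremal, $N$ is constant if and only if it is continuous. In particular, $N$ is constant whenever $x\in C^n$. If $L$ is only $C^k$ in $u$, the same is true of the extremals for which $x^{(n)}$ takes its values in a compact set of finite $\mathcal H^k$ measure.
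\item[(ii)] Let $L$ be $C^m$ in $u$, with all Legendre fibres connected. Then $N$ is constant along every extremal.
\item[(iii)] Let $L$ be $C^m$ in $u$ and satisfy {\rm(B)}, and let the generators be independent of $u$. Then the following are equivalent:
\begin{enumerate}
\item[(a)] $N$ is constant along every extremal;
\item[(b)] $N$ is constant along every extremal for which $x^{(n)}$ is continuous except for at most one jump;
\item[(c)] the Legendre fibres at $q$ are connected whenever $T(q)\ne0$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
For a $C^1$ function $G(y,u)$ put $\mathcal DG=G_y\cdot V+G_u\cdot x_{n+1}$. This operator agrees with $D$ on functions of $(q,u)$. By \eqref{HV},
$$
\mathcal D(HT)=H\,DT+\psi_zL_tT+T\,H_u\cdot x_{n+1}.
$$
By \eqref{system}, \eqref{inv1} and \eqref{inv2},
\begin{align*}
\mathcal D\Bigl(\sum_{i=1}^n\psi_i\cdot X_{i-1}\Bigr)
&=\psi_n\cdot X_n-\psi_z\sum_{i=0}^{n-1}L_{x_i}\cdot X_i+\Bigl(\sum_{i=1}^n\psi_i\cdot x_i\Bigr)DT,\\
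\mathcal D(\psi_zZ)&=\psi_z\Bigl(L\,DT+L_tT+\sum_{i=0}^nL_{x_i}\cdot X_i\Bigr).
\end{align*}
Since $H_u=\psi_n+\psi_zL_{x_n}$, these three identities give
$$
N_y\cdot V+N_u\cdot x_{n+1}=H_u\cdot(X_n-Tx_{n+1}).
$$
By \eqref{inv1}, $X_n-Tx_{n+1}=A_0+A_1x_{n+1}$, where the vector $A_0$ and the matrix $A_1$ are continuous functions of $(q,u)$. As $x_{n+1}$ is arbitrary,
$$
N_u=A_1^{\top}H_u,\qquad N_y\cdot V=A_0\cdot H_u.
$$
Thus $N$ is subordinate to $H$, and $N_y\cdot V=0$ a.e.\ along every extremal.

Part (i) now follows from Proposition~\ref{chain}, where for $k=m$ we take $K$ to be a closed ball. Part (ii) follows from (i) and Lemma~\ref{conn}.

We turn to (iii). The generators do not depend on $u$, so $N(y,\cdot)$ is constant when $T(q)=0$. Hence (c) implies (a), by Lemma~\ref{conn} and (i). Clearly (a) implies (b). Finally, suppose that (c) fails at $q_0$. Take the extremal of Lemma~\ref{broken}, with $q(t_1)$ so close to $q_0$ that $T(q(t_1))\ne0$. The jump of $N$ at $t_1$ is $-T(q(t_1))$ times the jump of $H$. It is therefore nonzero, and (b) fails.
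\end{proof}

\begin{remark}[Meaning of the connectedness condition]
For $m=1$, the fibres at $q$ are connected exactly when $L(q,\cdot)$ is convex or concave. If $f=L(q,\cdot)$ is of class $C^m$ and $f(u)/|u|\to+\infty$ as $|u|\to\infty$, they are connected exactly when $f$ is convex. Indeed, $f(u)-p\cdot u$ then attains its minimum on the fibre over $p$, and it is constant on a connected fibre by the Morse--Sard theorem. So every tangent plane lies below the graph. Conversely, a convex function has convex fibres.

In general, connectedness is weaker than convexity. For $m=2$ and $u=(\xi,\zeta)$, the fibres of $L=\xi\zeta^3+L_0(q,\zeta)$ are points or lines. Part (ii) therefore applies to every $L_0$ that is $C^1$, and $C^2$ in $\zeta$.
\end{remark}

In the examples below, $[a,b]=[0,1]$ and $L$ does not depend on $t$ or $z$. The symmetry is time translation: $T=1$, $X_i=0$ and $Z=0$, so that $N=-H$.

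\begin{example}[The hypotheses of (i) are needed]
\label{ex1}
Let $L=f(u)$, and let $u(t)$ be a bounded measurable function whose values are critical points of $f$. With $\psi_z=1$ and $\psi_1=\cdots=\psi_n=0$ we obtain an extremal along which $N=-f(u(t))$. It also satisfies the transversality conditions $\psi_i(b)=0$ of \cite{SMT15}.

Following \cite{Torres}, take $m=1$ and $f(u)=(u^2-1)^2$, and let $u$ jump from $0$ to $1$. Then $N$ jumps, although $L$ is a polynomial. For $m\ge2$, take $f=W$ and $u=c$ from Theorem~\ref{whitney}. Then $L\in C^{m-1}$, $x\in C^n$, and $N$ is continuous but not constant.
\end{example}

\begin{example}[Part (ii) fails for Lagrangians that are only $C^1$]
\label{ex2}
Take $W$ and $c$ in the plane as in Theorem~\ref{whitney}, with $W(c(t))=t$. Let $\rho\in C^1(\R^2)$ vanish exactly on $c([0,1])$. The map
$$
\Gamma(\zeta)=\bigl(W(\zeta),\rho(\zeta),\rho(\zeta)\zeta\bigr)\in\R^4
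$$
is injective. With $m=6$, $u=(\xi,\zeta)\in\R^4\times\R^2$ and $e_1$ the first coordinate vector, put
$$
L=\xi\cdot\Gamma(\zeta)+W(\zeta)+e_1\cdot x_{n-1}.
$$
The value of $L_\xi$ determines $\zeta$, and $L_\zeta$ is affine in $\xi$. So all fibres are connected. Take $u(t)=(0,c(t))$, $\psi_z=1$, $\psi_n=-te_1$ and $\psi_i=0$ for $i<n$. This gives an extremal along which $e_1\cdot x_{n-1}$ is constant and $N=-t+\text{const}$.
\end{example}

\begin{example}[Boundedness in (B) cannot be omitted from (iii)]
Let $m=2$, $u=(\xi,\zeta)$ and $L=(\xi^2-1)^2+e_2\cdot x_0$. The fibre over $p=0$ consists of three lines, so (c) fails. The second component of \eqref{EL} reads $\psi_z=0$. There are thus no extremals, and (a) holds trivially.
\end{example}

\section{Conclusion}
\label{sec:conc}

We studied Noether's theorem for problem \eqref{Hn} along $W^{n,\infty}$ solutions of the Euler--Lagrange equation, for $C^1$ Lagrangians that are of class $C^m$ in the highest derivative. For a single extremal, the assumption of the DuBois--Reymond condition can be replaced by continuity of the Noether quantity, and the integer $m$ is optimal. For all extremals at once, connectedness of the Legendre fibres is sufficient. Under hypothesis (B), and for generators independent of the highest derivative, it is also necessary at the points where $T\ne0$. This necessity concerns extremals on subintervals with free boundary data. We have not determined the least smoothness required in part (ii) of Theorem~\ref{thmN}: Example~\ref{ex2} shows only that $C^1$ is not enough in general.

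\end{document}
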